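\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\eps}{\varepsilon}

\title{Sample Complexity of Low-Switching Policy Gradient:\\ A Short Proof via Counting Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

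\begin{document}
\maketitle

\begin{abstract}
Policy optimization with a non-linear critic can explore efficiently, but the proofs are long. Li, Wang, Cheng and Yang (2023) introduced the algorithm \emph{LPO}, whose main guarantee is an $\eps$-optimal policy from $\tO(d^3/((1-\gamma)^8\eps^3))$ samples, where $d$ is the eluder dimension of the critic class. In this paper we give a short, self-contained proof of that theorem for the same algorithm. The main observation is that the squared width at a state-action pair is at most a fixed multiple of the probability that the pair triggers a policy switch. One pigeonhole count of the switches therefore controls both the samples and the exploration bonuses. The proof needs no auxiliary MDP and no two-sided guarantee for the subsample. It saves a factor of $d$, and it handles the dependence of a policy on the reused batch that evaluates it, which the original argument overlooks.
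\end{abstract}

\section{Introduction}
Policy gradient methods need help to explore. One remedy is to restart from a cover of earlier policies and to pay a bonus wherever the critic is uncertain. \citet{agarwal} did this for linear critics and \citet{feng} for general ones, with sample bounds of order $\eps^{-11}$ and $\eps^{-8}$. \citet{zanette} reached $\eps^{-3}$ in the linear case by changing the bonus rarely and reusing trajectories. The algorithm \textbf{LPO} of \citet{li} carries that design to general function classes, using the online sensitivity sampling of \citet{kong} to decide when the bonus changes.

The analysis of \citet{li} consists of twenty lemmas and propositions. It compares three MDPs through a five-term regret decomposition. It shows that the subsample approximates the full dataset from above and below at every scale. It then runs two separate eluder arguments on the full dataset, one for sensitivities and one for widths. In this paper we show that most of this can be dropped.

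\paragraph{Our Contribution}
We prove the main theorem of \citet{li} from seven short lemmas. The only named results we use without proof are Hoeffding's lemma and the inequalities of Markov, Ville and Cauchy--Schwarz.
\begin{itemize}
\item \emph{One count serves twice.} We count the switches directly on the subsample (Lemma~\ref{lem:switch}). The bound on the bonuses follows from this count in a few lines (Lemma~\ref{lem:bonus}). The norm of the full dataset never appears, and the subsample norm needs only an upper bound at one scale.
\item \emph{Optimism is a contraction.} The averaged optimistic value function satisfies a Bellman inequality at known states and is large at unknown ones (Lemma~\ref{lem:opt}). This replaces the auxiliary MDP and the regret decomposition.
\item \emph{Data reuse is justified.} The lemma on statistical error in \citet[Appendix~E]{li} conditions on everything before an inner iteration and then treats the batch as i.i.d. That step is valid only at the first use of a batch, because later policies are computed from it. Lemmas~\ref{lem:script} and~\ref{lem:reg} close this gap without changing the algorithm.
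\end{itemize}

\paragraph{Related Work}
\citet{liu} and \citet{tan} analyze other policy optimization methods with general function approximation, and the latter attain the rate $\eps^{-2}$. Their algorithms are episodic and fit the critic by Bellman backups, so their results do not cover \textbf{LPO}. As \citet{tan} discuss, the usual bound on the metric entropy of softmax policies grows linearly with the number of critic updates. Lemma~\ref{lem:script} avoids this growth within one batch.

Several of our ingredients are borrowed. The pigeonhole argument is due to \citet{russo}, and its dyadic form appears in \citet{wang} and \citet{kong}. In the linear case, \citet{cohen} already apply a potential argument to the subsample itself. Like \citet{kong}, they also freeze a martingale once its bound fails, and our truncation in Lemma~\ref{lem:cover} plays the same role. Running an experts algorithm in every state goes back to \citet{evendar}, and the one-sided critic error is from \citet{zanette}. Lemmas~\ref{lem:script} and~\ref{lem:reg} combine random sparsification in the spirit of Maurey \citep{pisier}, the thinning of a factorized acceptance test \citep[see][]{cornish}, and a union bound weighted by description length \citep{blumer}.

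\paragraph{Notations}
We write $H=1/(1-\gamma)$ and $z=(s,a)$. For a multiset $\cZ$ of pairs, $\|g\|_{\cZ}^2=\sum_{z\in\cZ}g(z)^2$. As in \citet{li}, $\tO$ hides logarithmic factors, including logarithms of covering numbers, and a \emph{sample} is one rollout. Suprema are taken to be measurable, and least-squares minimizers to exist.

\section{Preliminaries}
\paragraph{Markov Decision Process}
The MDP $(\cS,\cA,P,r,\gamma)$ has rewards in $[0,1]$, a start state $s_0$ and $2\le|\cA|<\infty$ actions. We write $(PV)(z)=\E_{s'\sim P(\cdot|z)}V(s')$. A policy $\pi$ has value function $V^\pi$, and $d^\pi$ is its normalized discounted state-action distribution from $s_0$. For a bonus $b$, the functions $V_b^\pi$ and $Q_b^\pi$ are the values for the reward $r+b$, so that
\begin{equation}\label{eq:value}
V_b^\pi(s_0)=V^\pi(s_0)+H\,\E_{d^\pi}b .
\end{equation}
A mixture of policies draws one component and follows it throughout. Its values and its distribution $d^\pi$ are averages, so \eqref{eq:value} holds for mixtures too.

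\paragraph{Function Class and Width}
Critics come from a class $\cF$ of functions on $\cS\times\cA$ bounded by $W$. Let $\Delta\cF=\{f-f':f,f'\in\cF\}$. For a multiset $\hZ^n$ and a radius $R$ (called $\epsilon$ by \citealp{li}), the \emph{width} and the \emph{sensitivity} are
\begin{equation}\label{eq:def}
\omega_n(z)=\sup\bigl\{|g(z)|:g\in\Delta\cF,\ \|g\|^2_{\hZ^n}\le R\bigr\},\qquad
\sigma_n(z)=\sup_{g\in\Delta\cF}\frac{g(z)^2}{\min\{\|g\|^2_{\hZ^n},4NW^2\}+1},
\end{equation}
where $N$ is the number of rounds.

\section{Algorithms}
We restate \textbf{LPO}. Its parameters are $N,M,K,\eta,\kappa,R$ and $\beta,\delta\in(0,1)$. With the covering numbers of Assumption~\ref{as:cover} below, put
\[
\nu=\sqrt{\delta/(64N^3)},\qquad \cN=\cN(\cF,\nu),\qquad L=5\ln(N\cN/\delta).
\]

\subsection{Outer Loop}
Let $\pi^0$ be uniform, let $\hZ^1=\emptyset$, and write $d^n=d^{\pi^n}$. Round $n=1,\dots,N$ has three steps.
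\begin{enumerate}
\item A pair $z$ is \emph{known} if $\omega_n(z)<\beta$, and a state is known if all its pairs are. The bonus $b^n$ equals $2\omega_n/\beta$ on known pairs and $3H$ on unknown pairs.\footnote{This is the bonus in the pseudocode of \citet{li}. Their text pays $3H$ for every action at an unknown state. The two differ only on pairs that the inner loop's policies never choose. There we use only $0\le b^n\le3H$, so the proof covers both.}
\item If $n=1$ or $\hZ^n\ne\hZ^{n-1}$, compute $\pi^n$ by the inner loop, with bonus $b^n$ and restart distribution $\rho^n=\frac1n\sum_{i=0}^{n-1}d^i$. Otherwise set $\pi^n=\pi^{n-1}$.
\item Draw $z_n\sim d^n$ and \emph{keep} it with probability $p_n(z_n)$, where $1/p_n=\max\{1,\lfloor1/(3L\sigma_n)\rfloor\}$, and $p_n=0$ if $\sigma_n=0$. Let $w_n=1/p_n(z_n)$ if $z_n$ is kept, and $w_n=0$ otherwise. Form $\hZ^{n+1}$ by adding to $\hZ^n$ exactly $w_n$ copies of a cover point $\widehat z_n$ with $\sup_{f\in\cF}|f(z_n)-f(\widehat z_n)|\le\nu/16$.
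\end{enumerate}
The output $\pi^{\mathrm{LPO}}$ is the uniform mixture of $\pi^0,\dots,\pi^{N-1}$. The factor $3L$ fixes an absolute constant that \citet{li} leave unspecified. We will use only the bounds
\begin{equation}\label{eq:p}
\min\{1,3L\sigma_n\}\le p_n\le6L\sigma_n .
\end{equation}

\subsection{Inner Loop}
Given $b$ and $\rho$, the policy $\pi_0$ is uniform on $\cA$ at known states, and uniform on the unknown actions at unknown states. Iteration $k=0,\dots,K-1$ has three steps.
\begin{enumerate}
\item If $\kappa+1$ divides $k$, set $\mu=\pi_k$ and draw a new \emph{batch} of $M$ independent rollouts. A rollout starts at $x=(s_1,a_1)\sim\rho$, follows $\mu$, and ends at an independent time $h\ge1$ with $\Pr(h>t)=\gamma^t$. Its return and its importance weight for a policy $\pi$ are
\[
G=H\,(r+b)(s_h,a_h),\qquad \lambda^\pi=\prod_{t=2}^h\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)} .
\]
\item On the current batch, fit $f_k\in\arg\min_{f\in\cF}\sum_{i=1}^M\bigl(f(x_i)+b(x_i)-\lambda_i^{\pi_k}G_i\bigr)^2$.
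\item At known states, put $\hQ_k=f_k+b/2$ and $\pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\eta\hQ_k(s,a)}$. At unknown states, leave the policy unchanged.
\end{enumerate}
The inner loop returns the uniform mixture of $\pi_0,\dots,\pi_{K-1}$.

\section{Theoretical Guarantee}
\begin{definition}[Eluder dimension; \citealp{russo}]
A pair $z$ is \emph{$\alpha$-independent} of a sequence $\cZ$ if some $g\in\Delta\cF$ has $\|g\|_{\cZ}\le\alpha<|g(z)|$. The dimension $\dim_E(\cF,\alpha_0)$ is the largest length of a sequence in which, for some common $\alpha\ge\alpha_0$, each pair is $\alpha$-independent of the earlier ones.
\end{definition}

\begin{assumption}[Covers]\label{as:cover}
For each $\alpha>0$, the class $\cF$ contains a sup-norm $\alpha$-cover of size at most $\cN(\cF,\alpha)$, and $\cS\times\cA$ has a finite $\alpha$-cover for the distance $\sup_{f\in\cF}|f(z)-f(z')|$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
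Every $f\in\cF$ has $\|f\|_\infty\le W$, where $W\ge2H(1+3H)$.
\end{assumption}

\begin{assumption}[Closedness]\label{as:closed}
For every policy $\pi$ and every $Q:\cS\times\cA\to[0,W]$, the function $z\mapsto r(z)+\gamma\,\E_{s'\sim P(\cdot|z),\,a'\sim\pi(\cdot|s')}Q(s',a')$ lies in $\cF$.
\end{assumption}

\begin{remark}
These are the assumptions of \citet{li}. They state the lower bound on $W$ in their Appendix~E, in the slightly stronger form $W\ge2H(2+3H)$. It is what allows closedness to be applied to $Q_b^\pi$.
\end{remark}

\begin{theorem}[Sample complexity of LPO]\label{thm:main}
Let Assumptions~\ref{as:cover}--\ref{as:closed} hold. Fix $\beta,\delta\in(0,1)$ and $\eps\in(0,H]$; larger $\eps$ is trivial. Put $d=\max\{1,\dim_E(\cF,1/N)\}$ and $T=\lceil5H\ln(N/\delta)\rceil$. Run \textbf{LPO} with
\begin{gather}
R=500W^2L,\qquad K=\Bigl\lceil\frac{36H^2W^2\ln|\cA|}{\eps^2}\Bigr\rceil,\qquad
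\eta=\frac{\sqrt{\ln|\cA|}}{\sqrt K\,W},\qquad \kappa=\Bigl\lfloor\frac1{96\,\eta WT}\Bigr\rfloor,\notag\\
M=N\ge\max\Bigl\{K,\ \frac{25600\,(1+\eps)\,dRH^2\log_2^2(4NW)}{\beta^2\eps^2}\Bigr\}.\label{eq:N}
\end{gather}
Then, with probability at least $1-\delta$, every comparator $\tpi$ satisfies
\[
\bigl(V^{\tpi}-V^{\pi^{\mathrm{LPO}}}\bigr)(s_0)\le\eps ,
\]
and the algorithm takes $\tO(NdWH^2/\eps)$ samples. For constant $\beta$ and $N$ of the order of its lower bound, this is $\tO\bigl((1+\eps)\,d^2RWH^4/\eps^3\bigr)$.
\end{theorem}

\begin{remark}[Recovering the published bound]
The parameters $K,\eta,\kappa$ have the orders prescribed by \citet{li}, whose condition on $N$ is also implicit through $d$. Their printed bound shows neither $R$ nor $W$. Their proof absorbs $R$ into $\tO$ and replaces the one remaining factor $W$ by $H^2$. The table compares the two results for $\eps\le1$, up to logarithms.
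\begin{center}
\begin{tabular}{lcc}
\toprule
 & \citet{li} & Theorem~\ref{thm:main}\\
\midrule
radius $R$ & $W^4$ & $W^2$\\
$N=M$ & $d^2RH^4/\eps^2$ & $dRH^2/\eps^2$\\
samples & $d^3RWH^6/\eps^3$ & $d^2RWH^4/\eps^3$\\
samples, in their convention & $d^3H^8/\eps^3$ & $d^2H^6/\eps^3$\\
\bottomrule
\end{tabular}
\end{center}
For larger $\eps$, the factor $1+\eps\le2H$ still leaves each of our entries below theirs. So Theorem~\ref{thm:main} contains their theorem. If $R$ is not absorbed and $W$ is of order $H^2$, the exponent of $H$ is $16$ for their parameters and $10$ for ours. Neither proof gives the exponent $8$ in that accounting.
\end{remark}

\section{Conclusion}
The guarantee for \textbf{LPO} rests on three facts. The critic's errors lie within the width, the squared width is bounded by a multiple of the switching probability, and switches are few. The appendices give the complete proof. We do not treat the extension to misspecified classes, which \citet{li} discuss separately from their main theorem.

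\appendix

\section{Main Analysis}
\subsection{Proof Setup}
The hypotheses give $W\ge8$, $L\ge1$ and $N\ge\max\{K,H,25600\}$. We will discard five bad events, each of probability at most $\delta/5$: one just below, and one in each of Lemmas~\ref{lem:switch}, \ref{lem:bonus}, \ref{lem:reg} and~\ref{lem:cover}. The complement of their union is the \emph{good event}.

\paragraph{Realizability}
Since $0\le b\le3H$, both $G$ and $Q_b^\pi$ lie in $[0,W/2]$. By Assumption~\ref{as:closed}, every stationary $\pi$ has
\[
f^\pi:=Q_b^\pi-b=r+\gamma PV_b^\pi\in\cF .
\]

\paragraph{Rounding}
Let $\|g\|_n^2=\sum_{i<n}w_i\,g(z_i)^2$ be the subsample norm before rounding. As $\E w_i\le1$, Markov's inequality gives $\sum_{i\le N}w_i\le\nu^{-2}$ except with probability $N\nu^2\le\delta/5$. The triangle inequality then yields
\begin{equation}\label{eq:round}
\bigl|\,\|g\|_{\hZ^n}-\|g\|_n\bigr|\le1\qquad\text{for all $n$ and all }g\in\Delta\cF .
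\end{equation}

\paragraph{Concentration}
The outer loop needs only the following standard bound. When we apply it, the past of round $i$ is everything before $z_i$ is drawn, which determines $\pi^i$ and $\hZ^i$.

\begin{lemma}\label{lem:chernoff}
Let $X_i\in[0,B]$ be adapted, with conditional means $m_i$ given the past. With probability at least $1-e^{-L}$ each, the following hold for all $n$:
\[
\text{\rm(a)}\ \ \sum_{i\le n}X_i\le2\sum_{i\le n}m_i+BL,\qquad\qquad
\text{\rm(b)}\ \ \sum_{i\le n}m_i\le2\sum_{i\le n}X_i+2BL .
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum_{i\le n}(X_i-2m_i)/B$ and $\exp\sum_{i\le n}(m_i/2-X_i)/B$ are nonnegative supermartingales starting at $1$. By Ville's inequality, each ever exceeds $e^L$ with probability at most $e^{-L}$.
\end{proof}

\subsection{Proof Sketch}
Put $S=200\,dL\log_2^2(4NW)$. The next three appendices show that, on the good event:
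\begin{itemize}
\item at most $S-L$ points are kept (Lemma~\ref{lem:switch});
\item $\sum_{n=1}^N\E_{d^n}\omega_n^2\le1000W^2S$ (Lemma~\ref{lem:bonus});
\item every critic fitted in round $n$ has $|f_k-f^{\pi_k}|\le\omega_n$ everywhere (Lemma~\ref{lem:cover}).
\end{itemize}
The third fact gives optimism, the second bounds its cost, and the first bounds the number of samples.

\subsection{Analysis of LPO}
\begin{lemma}[Optimism]\label{lem:opt}
On the good event, $V^{\pi^n}_{b^n}\ge V^{\tpi}-\eps/2$ at every state, for all $n\ge1$ and all $\tpi$.
\end{lemma}
\begin{proof}
The pair $(\pi^n,b^n)$ changes only in rounds that call the inner loop, so fix such a round. Write $b=b^n$ and $U=V_b^{\pi^n}=\frac1K\sum_kV_b^{\pi_k}$. At an unknown state, each $\pi_k$ collects the bonus $3H$ immediately, so $U\ge3H\ge V^{\tpi}$ there.

At a known state $s$, Lemma~\ref{lem:cover} gives $|f_k-f^{\pi_k}|\le\omega_n\le b/2$ for all actions. Hence
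\begin{equation}\label{eq:sandwich}
r+\gamma PV_b^{\pi_k}\le\hQ_k\le Q_b^{\pi_k}\qquad\text{at }(s,\cdot).
\end{equation}
Also $\hQ_k(s,\cdot)\in[-W,2W]$, so Hoeffding's lemma gives
\[
\ln\E_{a\sim\pi_k}e^{\eta\hQ_k(s,a)}\le\eta\,\E_{a\sim\pi_k}\hQ_k(s,a)+\tfrac98\eta^2W^2\le\eta V_b^{\pi_k}(s)+\tfrac98\eta^2W^2 .
\]
Summed over $k$, the left side telescopes to $\ln\bigl(|\cA|^{-1}\sum_ae^{\eta\sum_k\hQ_k(s,a)}\bigr)$. Keep the term of one action $a$, divide by $\eta K$, and use the lower bound in \eqref{eq:sandwich}:
\[
(r+\gamma PU)(s,a)\le U(s)+\frac{\ln|\cA|}{\eta K}+\frac98\eta W^2\le U(s)+\frac{\eps}{2H}.
\]
Let $D=\sup_s\max\{V^{\tpi}(s)-U(s),0\}$. Averaging over $a\sim\tpi(\cdot|s)$ and using the Bellman equation of $\tpi$ gives $V^{\tpi}(s)-U(s)\le\gamma D+\eps/(2H)$ at known states. At unknown states the difference is nonpositive. Thus $D\le\gamma D+\eps/(2H)$, that is, $D\le\eps/2$.
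\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the good event. By Lemma~\ref{lem:opt}, \eqref{eq:value} and the definition of the bonus,
\[
\bigl(V^{\tpi}-V^{\pi^n}\bigr)(s_0)\le\frac\eps2+H\,\E_{d^n}b^n\le\frac\eps2+\E_{d^n}\Bigl[2\,\frac{H\omega_n}\beta+3\Bigl(\frac{H\omega_n}\beta\Bigr)^2\Bigr]\qquad(n\ge1).
\]
Let $u=1000H^2W^2S/(\beta^2N)$. Condition \eqref{eq:N} gives $u\le\eps^2/(64(1+\eps))$. Average over $n=0,\dots,N-1$, where $\pi^0$ contributes at most $H/N\le u$. Lemma~\ref{lem:bonus} and Cauchy--Schwarz give
\[
\bigl(V^{\tpi}-V^{\pi^{\mathrm{LPO}}}\bigr)(s_0)\le\eps/2+2\sqrt u+4u\le\eps .
\]
By Lemma~\ref{lem:switch}, the inner loop is called at most $S=\tO(d)$ times. Each call draws
\[
\lceil K/(\kappa+1)\rceil\le1+96\,T\sqrt{K\ln|\cA|}=\tO(WH^2/\eps)
\]
batches of $N$ rollouts. The outer loop draws $N$ more rollouts, so the total is $\tO(NdWH^2/\eps)$.
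\end{proof}

\section{The Number of Switches}
\begin{lemma}\label{lem:switch}
On the good event, at most $S-L$ points are kept.
\end{lemma}
\begin{proof}
By \eqref{eq:p}, a point with $\sigma_n(z_n)\le2/N$ is kept with probability at most $12L/N$. By Lemma~\ref{lem:chernoff}(a), at most $25L$ such points are kept, except with probability $e^{-L}\le\delta/5$.

Every other kept point has $1\le w_n\le N$ by \eqref{eq:p}. Choose $g_n\in\Delta\cF$ whose ratio in \eqref{eq:def} exceeds $\sigma_n(z_n)/2>1/N$. Then $1/N<|g_n(z_n)|\le2W$. Moreover $\|g_n\|^2_{\hZ^n}<4NW^2$, since otherwise the ratio would be below $1/N$. So \eqref{eq:round} and \eqref{eq:p} give
\begin{equation}\label{eq:witness}
\|g_n\|_n^2\le2\bigl(\|g_n\|^2_{\hZ^n}+1\bigr)\le\frac{4g_n(z_n)^2}{\sigma_n(z_n)}\le24L\,w_n\,g_n(z_n)^2 .
\end{equation}
Group these rounds by the conditions $w\le w_n<2w$ and $\alpha<|g_n(z_n)|\le2\alpha$, where $w$ and $N\alpha$ range over $1,2,4,\dots$. There are at most $\log_2^2(4NW)$ groups. For $n$ in a group $I$, \eqref{eq:witness} implies
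\[
\sum_{i\in I,\ i<n}g_n(z_i)^2\le192L\alpha^2 .
\]
Distribute the points of $I$, in time order, among $\lceil192L\rceil$ initially empty sequences. When $z_n$ arrives, the last display shows that some sequence $\cZ$ has $\|g_n\|_{\cZ}\le\alpha$. Append $z_n$ to that sequence. Each point is then $\alpha$-independent of the earlier points in its sequence, and $\alpha\ge1/N$, so no sequence is longer than $d$. In total, at most $25L+193\,dL\log_2^2(4NW)\le S-L$ points are kept.
\end{proof}

\section{Concentration of Bonuses}
\begin{lemma}\label{lem:bonus}
On the good event, $\sum_{n=1}^N\E_{d^n}\omega_n^2\le1000W^2S$.
\end{lemma}
\begin{proof}
By \eqref{eq:def} and \eqref{eq:p}, at every pair,
\[
\omega_n^2\le\min\{4W^2,(R+1)\sigma_n\}\le500W^2\min\{1,3L\sigma_n\}\le500W^2p_n .
\]
Now $\E_{d^n}p_n$ is the conditional probability that round $n$ keeps its point. Except with probability $e^{-L}\le\delta/5$, Lemma~\ref{lem:chernoff}(b) bounds $\sum_n\E_{d^n}p_n$ by $2L$ plus twice the number of kept points. By Lemma~\ref{lem:switch}, this is at most $2S$.
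\end{proof}

\section{Analysis of Policy Evaluation Oracle}
Let $\cC\subseteq\cF$ be a $\nu$-cover of size at most $\cN$, and let $\Delta\cC$ be its set of differences. For the next two lemmas, condition on the history before a batch is drawn. This fixes $\mu$, $\rho$, $b$ and the known states.

Put $q=3\eta W$, so that $\kappa qT\le1/32$. For $f\in\cF$, let $\varphi_f=e^{\eta(f+b/2-2W)}$ at known states and $\varphi_f=1$ elsewhere. Then $e^{-q}\le\varphi_f\le1$. Every policy evaluated on the batch has the form
\begin{equation}\label{eq:class}
\pi(a|s)\propto\mu(a|s)\prod_{j=1}^m\varphi_{f^{(j)}}(s,a),\qquad m\le\kappa,\quad f^{(1)},\dots,f^{(m)}\in\cF .
\end{equation}
Call a rollout \emph{short} if $h\le T$. On short rollouts, $\lambda^\pi\le e^{\kappa qT}\le2$.

The functions $f^{(j)}$ depend on the batch, so we need a bound that is uniform over \eqref{eq:class}. A union bound over all $\kappa$-tuples would lose a factor $\kappa$ and cancel the gain from reuse. Instead, we simulate $\pi$ in a way that consults only $O(1)$ of these functions per rollout on average.

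\begin{lemma}[Sparse simulation]\label{lem:script}
There is a family of \emph{scripts} $\theta$, fixed before the batch is drawn, with at most $(2T\cN)^\ell$ scripts of each size $|\theta|=\ell\ge0$. Each script has a weight function $0\le\lambda^\theta\le2^{|\theta|}$ on short rollouts. For every $\pi$ as in \eqref{eq:class} with all $f^{(j)}\in\cC$, some distribution over scripts satisfies
\[
\lambda^\pi=\E_\theta\lambda^\theta\ \text{ on short rollouts},\qquad \E_\theta\,8^{|\theta|}\le2 .
\]
\end{lemma}
\begin{proof}
Since $1-q\le\varphi_f\le1$, we can write $\varphi_f=1-q+qv_f$ with $0\le v_f\le1$.

A script assigns to each time $t\in\{2,\dots,T\}$ a finite, possibly empty, sequence of nonempty lists of elements of $\cC$. Its size is the total number of entries. A script is determined by recording, for each entry in order, its function, its time, and whether it starts a list. This gives the count.

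A script defines a policy $\pi^\theta_t$ as follows. At time $t$ in state $s$, go through the lists for time $t$. For each list $J$, propose a fresh $a\sim\mu(\cdot|s)$ and accept it with probability $\prod_{f\in J}v_f(s,a)$. Play the first accepted action, or a fresh draw from $\mu(\cdot|s)$ if there is none. With $\ell$ lists, the action played is one of $1+\ell$ draws from $\mu$, so $\pi_t^\theta\le(1+\ell)\mu\le2^\ell\mu$. Hence the importance weight $\lambda^\theta=\prod_{t=2}^h\pi^\theta_t(a_t|s_t)/\mu(a_t|s_t)$ is at most $2^{|\theta|}$.

Given $\pi$, form a random list $J$ by including each $f^{(j)}$ independently with probability $q$. Independently for each time $t$, draw such lists until an empty one appears, and put the nonempty ones in the script. The final fresh draw above is the proposal for the empty list, which is always accepted. Averaged over the script, the procedure is therefore rejection sampling from $\mu$ with acceptance probability
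\[
\E_J\prod_{f\in J}v_f=\prod_j\bigl(1-q+qv_{f^{(j)}}\bigr)=\prod_j\varphi_{f^{(j)}} .
\]
So $\E_\theta\pi_t^\theta=\pi$, and independence across times gives $\E_\theta\lambda^\theta=\lambda^\pi$.

Finally, let $c=\E\bigl[8^{|J|}\mathbf 1\{J\ne\emptyset\}\bigr]$. Since $8\kappa q\le1/(4T)$, we have $c\le\sum_{\ell\ge1}(8\kappa q)^\ell\le1/(2T)$. Summing over the number of nonempty lists, each time contributes a factor of at most $\sum_{i\ge0}c^i$ to $\E_\theta8^{|\theta|}$. Thus $\E_\theta8^{|\theta|}\le(1-c)^{-T}\le2$.
\end{proof}

\begin{lemma}[Regression on a reused batch]\label{lem:reg}
On the good event, the error $f_k-f^{\pi_k}$ of every fit is within $2\nu$ in sup norm of some $g\in\Delta\cC$ with $N\,\E_\rho g^2\le100W^2L$, where $\rho$ is the restart distribution of that fit.
\end{lemma}
\begin{proof}
\emph{Concentration.} For a fixed weight function $\lambda$, let $Y^\lambda=\lambda G$ on short rollouts and $Y^\lambda=0$ on the others. For $g\in\Delta\cC$, put
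\[
\xi^\lambda=Y^\lambda-\E[Y^\lambda\mid x],\qquad X(g,\lambda)=2g(x)\xi^\lambda-g(x)^2 .
\]
The variable $X=X(g,\lambda^\theta)$ has mean $-\E_\rho g^2$, and $|X|\le B|g(x)|\le B^2$ with $B=3\cdot2^{|\theta|}W$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E e^{X/(2B^2)}\le e^{-\E_\rho g^2/(4B^2)}$. By Markov's inequality, except with probability $e^{-(|\theta|+1)L}$,
\begin{equation}\label{eq:offset}
\sum_{i=1}^NX_i(g,\lambda^\theta)+\frac N2\E_\rho g^2\le2B^2(|\theta|+1)L\le18\cdot8^{|\theta|}W^2L .
\end{equation}
As $4T\cN\le e^L$, these probabilities sum over all $g$ and $\theta$ to at most $2\cN^2e^{-L}\le2\delta/N^5$. All rollouts of the batch are short except with probability $N\gamma^T\le\delta/N^4$. There are at most $NK\le N^2$ batches, so the total failure probability is at most $3\delta/N^2\le\delta/5$.

\emph{Discretization.} Fix a fit, and write $\pi=\pi_k$ and $\Delta=f_k-f^\pi$. Choose $g\in\Delta\cC$ with $\|g-\Delta\|_\infty\le2\nu\le W/N$. Obtain $\pi'$ from $\pi$ by replacing each $f^{(j)}$ in \eqref{eq:class} with an element of $\cC$ within $\nu$. On short rollouts this moves $\ln\lambda^\pi$ by at most $2\kappa\eta\nu T\le\nu/W$, so it moves $\lambda^\pi G$ by at most $\nu$.

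For a fresh rollout, a change of measure gives $\E[\lambda^\pi G\mid x]=Q_b^\pi(x)$, and rollouts that are not short contribute at most $\gamma^TW$ to this mean. Hence the regression noise $\zeta_i=\lambda_i^\pi G_i-Q_b^\pi(x_i)$ satisfies
\[
|\zeta_i|\le W,\qquad \bigl|\zeta_i-\xi_i^{\lambda^{\pi'}}\bigr|\le2\nu+\gamma^TW\le W/N .
\]

\emph{Least squares.} The function $f_k$ fits at least as well as $f^\pi\in\cF$, which means $\sum_i\bigl(2\Delta(x_i)\zeta_i-\Delta(x_i)^2\bigr)\ge0$. Replacing $\Delta$ by $g$ and $\zeta_i$ by $\xi_i^{\lambda^{\pi'}}$ changes each term by at most $10W^2/N$. So $\sum_iX_i(g,\lambda^{\pi'})\ge-10W^2$.

Inequality \eqref{eq:offset} holds for all scripts at once. We may therefore average it over the distribution that Lemma~\ref{lem:script} assigns to $\pi'$, even though $\pi'$ depends on the batch. Since $X$ is affine in $\lambda$, this gives
\[
-10W^2+\frac N2\E_\rho g^2\le\sum_iX_i(g,\lambda^{\pi'})+\frac N2\E_\rho g^2\le36W^2L .\qedhere
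\]
\end{proof}

\begin{lemma}[The width covers the error]\label{lem:cover}
On the good event, every critic fitted in round $n$ satisfies $|f_k-f^{\pi_k}|\le\omega_n$ everywhere.
\end{lemma}
\begin{proof}
For each $g\in\Delta\cC$, apply Lemma~\ref{lem:chernoff}(a) to $X_i=\min\{w_ig(z_i)^2,200W^2\}$, whose conditional mean is at most $\E_{d^i}g^2$. Except with probability $\cN^2e^{-L}\le\delta/5$, for all such $g$ and all $n$,
\[
\sum_{i<n}X_i\le2n\,\E_{\rho^n}g^2+200W^2L .
\]
Take the $g$ that Lemma~\ref{lem:reg} provides for the given fit. Then $\sum_{i<n}X_i\le400W^2L$.

We claim that $X_i=w_ig(z_i)^2$ for all $i<n$. Suppose this holds before round $i$. Then $\|g\|_i\le20W\sqrt L$, so \eqref{eq:round} gives $\|g\|^2_{\hZ^i}+1\le R$, and \eqref{eq:def} gives $g(z_i)^2\le R\sigma_i(z_i)$. By \eqref{eq:p},
\[
w_ig(z_i)^2\le\max\{4W^2,R/(3L)\}\le200W^2 ,
\]
which proves the claim by induction.

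Hence $\|g\|_n\le20W\sqrt L$. Since $\hZ^n$ has at most $\nu^{-2}$ elements, \eqref{eq:round} yields
\[
\|f_k-f^{\pi_k}\|_{\hZ^n}\le\|g\|_{\hZ^n}+2\le20W\sqrt L+3\le\sqrt R .
\]
So $f_k-f^{\pi_k}$ is one of the functions in the supremum that defines $\omega_n$.
\end{proof}

\end{document}
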